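# Four Streams Are Safe, Five Are Not

Claude

*Autonomous unpublished manuscript*

### The Face Margin and Global Convergence of Gradient Descent Through Sinkhorn

**Abstract.** A Sinkhorn layer turns logits into a doubly stochastic matrix. Manifold-constrained hyper-connections (mHC) use such layers to mix $n$ residual streams. Gradient training of the logits is known to be slow near the vertices of the Birkhoff polytope. We determine whether it reaches the optimum at all. The answer changes between $n=4$, the size that mHC uses, and $n=5$. For $n\le4$ and every smooth tame (o-minimal) loss, gradient descent has a KKT accumulation point from every start. If the loss is also convex, it reaches the global minimum at rate $O(1/k)$. For every $n\ge5$, it can fail on a Euclidean projection problem. Moreover, for every compact set of starts, some strongly convex loss traps all of them. The threshold comes from a criterion for entropic projection layers on arbitrary polytopes: the sign of a combinatorial *face margin*. For the Birkhoff polytope the margin is $(3-(n-3)^2)/n^2$. Two guarantees hold for all $n$. Gradient descent solves generic assignment problems, and the limits of AdamW with small weight decay are almost stationary.

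**Keywords:** Sinkhorn normalization, Birkhoff polytope, hyper-connections, global convergence, spurious attractors, o-minimal structures

## 1 Introduction

A standard way to learn a doubly stochastic matrix is to write $H=\mathrm{SK}(\exp W)$ and to train the logits $W$. Here $\mathrm{SK}$ is Sinkhorn normalization. The construction appears in ranking and in permutation learning (Adams and Zemel, 2011; Mena et al., 2018). In mHC (Xie et al., 2026), it produces the matrices that mix the $n=4$ residual streams of a Transformer.

Li, Sha and Yang (2026) describe the geometry of this parameterization. They show that the logit gradient of every smooth loss vanishes at every vertex of the Birkhoff polytope. They deduce that gradient flow cannot approach a vertex faster than $1/t$. This is a speed limit, and it does not identify the destination. Because suboptimal boundary points are also critical, a vanishing logit gradient certifies nothing.

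We ask the next question. Does the parameterization only delay training, or does it change the result? For softmax and a linear loss, it only delays training (Agarwal et al., 2021; Mei et al., 2020). We show that Sinkhorn has this property for all smooth tame losses if and only if $n\le4$.

**Contributions.** One number, the face margin $\mathfrak m(\mathcal P)$ of a polytope $\mathcal P$, organizes the results.

1. **A criterion (Section 3).** A positive margin excludes traps for every tame loss. A negative margin gives traps for an open set of least-squares losses (Theorem 3.1). We compute the margin of the Birkhoff polytope exactly (Proposition 3.2).
2. **Up to four streams (Section 4).** For $n\le4$, gradient descent has a KKT accumulation point from every start. The loss may be nonconvex, and it may couple many mixers with other bounded weights (Theorem 4.1).
3. **Five or more streams (Section 5).** For $n\ge5$, two streams can remain unmixed forever, although mixing them lowers a strongly convex loss. No choice of initialization protects against all such losses (Theorem 5.1).
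4. **Every number of streams (Section 6).** Generic assignment problems have no traps (Theorem 6.1). At a limit of AdamW, the stationarity gap is exponentially small in the inverse weight decay (Theorem 6.2).

Appendix C contains the full proofs.

**Related work.** Liu et al. (2019) train transport costs through Sinkhorn and name convergence to the global optimum as an open question. Forde (2026) uses the faces of transportation polytopes to characterize a different property, the mixing of gradients in Sinkhorn layers. For softmax with linear features and a linear loss, Mei et al. (2023) and Lin et al. (2025) give conditions for convergence and examples of failure. Those examples choose the features. Our traps occur with one free logit per entry, and our positive result allows nonlinear losses.

Two of our techniques have clear precedents. The comparison of the norm of the weights with the logarithm of the loss is due to Lyu and Li (2020), who use it for homogeneous networks. Gradient inequalities from definable curves go back to Kurdyka (1998). Ji and Telgarsky (2020), Cai et al. (2025), and Do et al. (2026) use definability to study the direction of diverging trajectories. We prove the alignment statement that we need directly, without homogeneity or a separation condition. The new ingredient is its link with the faces of the polytope.

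## 2 Setting and notation

**Entropic projection layers.** Let $\mathcal T\subset\mathbb R^D$ be a nonzero subspace orthogonal to $\mathbf 1$, and let $x^\circ$ be a positive vector. Put
$$\mathcal P:=(x^\circ+\mathcal T)\cap\mathbb R^D_{\ge0},$$
scaled so that $\mathcal P\subset[0,1]^D$. For $W\in\mathbb R^D$, let $\Phi(W)$ maximize $\langle W,x\rangle-\sum_jx_j\log x_j$ over $\mathcal P$. Equivalently, $\Phi(W)$ is the unique positive point of $\mathcal P$ with
$$\log\Phi(W)-W\in\mathcal T^\perp .$$
For the simplex, $\Phi$ is softmax. For the Birkhoff polytope $\mathcal B_n$ of doubly stochastic $n\times n$ matrices, $D=n^2$ and $\Phi(W)=\mathrm{SK}(\exp W)$, with the exact projection. Several layers together correspond to a product of polytopes.

Let $\Pi$ be the orthogonal projector onto $\mathcal T$. For $\mathcal B_n$, it subtracts the row mean and the column mean from each entry and adds the overall mean. Norms are Euclidean unless marked, and $\odot$ is the entrywise product. For a set $S$ of coordinates, $\mathbf 1_S$ is its indicator and $x(S):=\sum_{j\in S}x_j$.

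**Losses.** Let $\Theta\subset\mathbb R^p$ be a closed ball of other weights; $p=0$ is allowed. A *loss* is a $C^2$ function $f(x,\theta)$ on a neighborhood of $\mathcal P\times\Theta$. It is *tame* if it is definable in an o-minimal structure that contains the exponential function. By Wilkie (1996), this includes all $C^2$ losses built from piecewise polynomials, quotients, roots, $\exp$, and $\log$. Thus it includes the empirical losses of networks with softmax attention, SiLU, stabilized RMS normalization, and cross-entropy. When we call a loss convex, we take $p=0$.

**Gradient descent.** Write $z=(W,\theta)$ and $F(z):=f(\Phi(W),\theta)$. By Lemma B.1, the Hessian of $F$ has a bound $\Lambda>0$ on $\mathbb R^D\times\Theta$. *Gradient descent* means
$$z_{k+1}=z_k-\eta\nabla F(z_k),\qquad 0<\eta\le1/\Lambda,\qquad x_k:=\Phi(W_k).$$
We assume that $\theta_k\in\Theta$ for all $k$. We assume no bound on the logits. Then $F(z_k)$ decreases to a limit and $\nabla F(z_k)\to0$. In particular, $\nabla_\theta f\to0$. The issue is stationarity in $x$, which we measure by
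$$\operatorname{gap}(x,\theta):=\max_{y\in\mathcal P}\langle\nabla_xf(x,\theta),x-y\rangle .$$
A *KKT point* is a point with $\operatorname{gap}=0$ and $\nabla_\theta f=0$. For convex $f$, we have $f(x)-\min_{\mathcal P}f\le\operatorname{gap}(x)$.

The logit gradient has the form
$$g:=\nabla_WF=x\odot s\in\mathcal T,\qquad s\in\nabla_xf+\mathcal T^\perp ,$$
and the *reduced cost* $s$ is uniformly bounded (Lemma B.1). We write $g_k$ and $s_k$ for these vectors at $z_k$.

## 3 The face margin

A *zero set* is a set $\{j:x_j=0\}$ with $x\in\mathcal P$. The zero sets correspond to the nonempty faces of $\mathcal P$. Define
$$\mathfrak m(\mathcal P):=\min\big\{(\Pi\mathbf 1_N)_j:\ N\text{ is a zero set},\ j\in N\big\}.$$
If all entries in $N$ shrink at one rate, the centered logits move in the direction $-\Pi\mathbf 1_N$. A positive margin says that each of these entries then has a falling logit. A negative margin says that the normalization can shrink an entry while its own logit rises.

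**Theorem 3.1 (Criterion).**

(a) *Let $\mathfrak m(\mathcal P)>0$. For every tame loss and every start, gradient descent satisfies $\liminf_k\operatorname{gap}(x_k,\theta_k)=0$. If the loss is also convex, then*
$$\limsup_{k\to\infty}\ \eta k\,\big(f(x_k)-\min_{\mathcal P}f\big)\le D/2. \tag{1}$$

(b) *Let $\mathfrak m(\mathcal P)<0$. Then every $Y$ in a nonempty open subset of $\mathbb R^D$ has the following property. For $f(x)=\frac12\|x-Y\|^2$, there are a non-minimizer $\bar x\in\mathcal P$ and a nonempty open set of starts from which $x_k\to\bar x$, for every step $\eta\le1/\Lambda$.*

Sections 4 and 5 explain the two parts.

**Proposition 3.2 (Margins).**

(a) *For $n\ge2$,*
$$\mathfrak m(\mathcal B_n)=\frac{3-(n-3)^2}{n^2}.$$

(b) *The simplex in $\mathbb R^D$ has margin $1/D$. The margin of a product is the smallest margin of a factor.*

(c) *The $q\times n$ transportation polytope with uniform marginals has a negative margin if $3\le q<n$ and $n\ge10$.*

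For $n=2,3,4,5$, the Birkhoff margins are $\frac12,\frac13,\frac18,-\frac1{25}$. By (b), a softmax mixture of permutation matrices, as in mHC-lite (Yang and Gao, 2026), has no traps for any $n$. By (c), balanced Sinkhorn routing of $n$ tokens to $q$ experts has traps in the stated range.

## 4 Up to four streams

**Theorem 4.1 (No traps).** *Let $\mathcal P$ be a product of Birkhoff polytopes of sizes at most four, and let $f$ be tame. From every start, the iterates $(x_k,\theta_k)$ have an accumulation point that is a KKT point. In particular, if they converge, then the limit is a KKT point. For one mixer and a convex tame loss,*
$$f(H_k)-\min_{\mathcal B_n}f\le\frac{n^2/2+o(1)}{\eta k}.$$

This is Theorem 3.1(a) together with Proposition 3.2. It needs no strict complementarity, no genericity, and no random start. The proof begins with two inequalities.

**Lemma 4.2 (Tame inequalities).** *Let $f$ be tame, let $F_*\in\mathbb R$, and put $\phi:=F-F_*$ and $L:=\log(1/\phi)$. Let $\varepsilon,K>0$. The following hold at all $z\in\mathbb R^D\times\Theta$ where $\phi$ is positive and sufficiently small.*

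(a) *$\phi\le(\sqrt D/2+\varepsilon)\|\nabla F\|$.*

(b) *If $\|z\|\le KL$, then $|\langle\nabla F,z\rangle+L\phi|\le\varepsilon L\|\nabla F\|$.*

Part (b) is an approximate Euler identity: it says that $L$ behaves like a homogeneous function of degree one.

Call $\lambda\in[0,\infty)^D$ a *profile* if $\{j:\lambda_j>t\}$ is a zero set for every $t\ge0$. Profiles are the possible decay exponents of points of $\mathcal P$ (Lemma B.2).

**Proposition 4.3 (Alignment).** *Let $f$ be tame, and put $\phi_k:=F(z_k)-\lim_iF(z_i)$. Assume that $\phi_k>0$ for all $k$ and that $\min_jx_{k,j}=O(\sqrt{\phi_k})$. Then there are a profile $\lambda$ with $\Pi\lambda\ne0$ and a subsequence along which*
$$\frac{\log x_k}{\log\phi_k}\to\lambda,\qquad \frac{g_k+g_{k+1}}{2\phi_k}\to u:=\frac{\Pi\lambda}{\|\Pi\lambda\|^2},\qquad \|g_k\|+\|g_{k+1}\|=O(\phi_k).$$
*If $\lambda_j>1$, then $u_j=0$. If $\lambda_j<1$, then $s_{k,j}$ and $s_{k+1,j}$ tend to zero along the subsequence.*

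**Proof sketch of Theorem 3.1(a).** If the gap stays away from zero, then Proposition 4.3 applies. A positive margin makes $u$ positive at every maximum of $\lambda$. Thus $\max\lambda\le1$. The gap also supplies a coordinate $j$ whose reduced cost stays negative. For this coordinate, $\lambda_j\ge1$ and $u_j\le0$. Then $j$ is a maximum of $\lambda$, which is a contradiction. ∎

## 5 Five or more streams

Let $n\ge5$ and $m:=n-2$, and let $J_m$ be the $m\times m$ all-ones matrix. Define
$$\bar H:=\begin{pmatrix}1&0\\0&1\end{pmatrix}\oplus\frac{J_m}m,\qquad S:=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus\frac{J_m}m .$$
Let $B$ be the support of $\bar H$, let $Z:=\{(1,2),(2,1)\}$, and let $A$ be the $4m$ cells between the two blocks.

**Theorem 5.1 (Traps).** *Let $n\ge5$.*

(a) *Let $f(H):=\frac12\|H-(S-\mathbf 1_A)\|^2$. Its minimizer on $\mathcal B_n$ is $S$, and $f(\bar H)-f(S)=2$. From a nonempty open set of starts, gradient descent converges to $\bar H$ for every step $\eta\le1/\Lambda$.*

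(b) *Let $\mathcal K$ be any compact set of logits, and let $\eta>0$. There is a strongly convex tame loss with $\eta\Lambda\le1$ whose minimizer satisfies $H_{12}\ge1/4$, but for which gradient descent converges to $\bar H$ from every $W_0\in\mathcal K$.*

Part (b) covers the uniform start and every identity-biased start. For any random initialization, a suitable loss makes the probability of failure as close to one as we wish.

**The mechanism.** The following heuristic explains the threshold. The loss pushes the entries in $A$ down at rate $1/k$. Suppose that the centered logits in $Z$ do not move. Then the normalization alone makes $H_{12}$ decay as $k^{-\kappa_n}$, where
$$\kappa_n:=\frac{2(n-2)^2}{(n-1)^2+1},\qquad \kappa_4=\frac45,\qquad\kappa_5=\frac{18}{17}.$$
The gradient of $W_{12}$ has order $H_{12}$. For $n=4$ its sum diverges, so the logit must move. For $n\ge5$ its sum converges. The gradient can then point the right way at every step and never have an effect.

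For the proof, we describe this situation on a general polytope. For a profile $\lambda^*$ with values in $\{0\}\cup[1,\infty)$, put
$$B:=\{\lambda^*=0\},\qquad A:=\{\lambda^*=1\},\qquad Z:=\{\lambda^*>1\},\qquad u^*:=\Pi\lambda^* .$$
Call $\lambda^*$ *frozen* if $Z\neq\emptyset$, $u^*\ge0$ on $A$, and $u^*=0$ on $Z$.

**Proposition 5.2 (Basin).** *Let $\lambda^*$ be frozen, and let $\bar x\in\mathcal P$ have support $B$. Let $f$ be a convex loss such that, for some $\mu>0$ and all $x\in\mathcal P$,*
$$\phi(x):=f(x)-f(\bar x)\ \ge\ \mu\big(x(A)+\|x-\bar x\|^2\big)-x(Z)/\mu . \tag{2}$$
*Then there is $\rho_0\in(0,1)$ such that, with $\phi=\phi(\Phi(W))$, the open set*
$$\mathcal U:=\Big\{W:\ 0<\phi<\rho_0,\ \ \big\|\Pi W+u^*\log\tfrac1\phi\big\|<\rho_0\log\tfrac1\phi\Big\}$$
*is nonempty, and $x_k\to\bar x$ for all $W_0\in\mathcal U$ and $\eta\le1/\Lambda$. The number $\rho_0$ depends on $f$ only through $\mu$, $\Lambda$, a bound on $\nabla f$, and a modulus of continuity of $\nabla^2F$.*

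Condition (2) allows the loss to fall at any fixed slope in the directions of $Z$. Thus $\bar x$ need not be a minimizer.

**Proof sketch.** Measure time approximately by $\log(1/\phi)$, and let $-v$ be the velocity of the logits. Convexity gives $\|v\|^2\le\langle v,u^*\rangle+o(1)$. Condition (2) forces the time average of $\langle v,u^*\rangle$ to be at least $\|u^*\|^2-o(1)$. Together they make the average of $\|v-u^*\|^2$ small. Thus the logits stay near the ray through $-u^*$, where $x(Z)$ is negligible. ∎

## 6 Every number of streams

The traps above lie in the interior of a face of positive dimension. Generic linear losses cannot stop there.

**Theorem 6.1 (Assignment problems).** *Let $n\ge2$ and $f(H)=\langle C,H\rangle$, where the $n!$ permutations have distinct costs. From every start, gradient descent converges to the optimal permutation, and (1) holds.*

The traps also depend on the optimizer. By Xie and Li (2024), a limit of full-batch AdamW with weight decay $1/M$ is a KKT point on the box $\|z\|_\infty\le M$ (Theorem A.3). In particular, it satisfies
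$$\|W\|_\infty\le M,\qquad g_{ij}\ne0\ \Longrightarrow\ W_{ij}=-M\operatorname{sign}g_{ij}. \tag{3}$$

**Theorem 6.2 (Limits of AdamW).** *Let $n\ge2$, let $f$ be any loss on $\mathcal B_n$, and let $H=\Phi(W)$. If (3) holds, then*
$$\operatorname{gap}(H,\theta)\le2n^5\,\|\nabla_Hf(H,\theta)\|_\infty\,e^{-2M/n}.$$

## 7 Conclusion

Gradient descent through an exact Sinkhorn layer minimizes every smooth tame convex loss from every start if and only if $n\le4$. Up to that size, the flatness of the boundary only costs time. From $n=5$ on, the normalization can suppress an entry so quickly that its logit receives a finite total gradient. The face margin detects this effect from the polytope alone. Appendix D lists the limits of these results.

**AI use statement.** An AI system wrote this paper. The proofs have not been refereed or machine-checked.

# Appendix

**Roadmap.** Appendix A states the known results that we use. Appendix B proves three preliminary lemmas. Appendix C proves the results of Sections 3–6, and Appendix D discusses them. Each proof is a list of numbered claims, and each claim is followed by its justification.

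## A Auxiliary results

For $x>0$ and $c\in\mathbb R^D$, let $R_xc$ be the unique vector in $c+\mathcal T^\perp$ with $x\odot R_xc\in\mathcal T$. The map $R_x$ is an orthogonal projection for the inner product $\sum_jx_j\xi_j\zeta_j$.

**Theorem A.1 (Stewart, 1989; Todd, 1990).** *The constant $\chi:=\sup_{x>0}\|R_x\|$ is finite.*

For $\mathcal B_n$, we also use the explicit bound $\|R_xc\|_\infty\le2n\|c\|_\infty$ (Li, Sha and Yang, 2026, Lemma 5.1).

**Theorem A.2 (van den Dries, 1998, Chapters 3, 6, 7).** *In an o-minimal structure over the real field, the following hold.*

(a) *A definable subset of $\mathbb R$ that is unbounded above contains a half-line.*

(b) *A definable family of nonempty sets has a definable choice function.*

(c) *Derivatives of definable functions are definable. A definable function $q$ on a half-line is eventually $C^1$, and $q'$ has a limit in $[-\infty,\infty]$.*

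By l'Hôpital's rule, $q(L)/L$ has the same limit as $q'$. In particular, $q'\to0$ if $q$ is bounded.

**Theorem A.3 (Xie and Li, 2024, Theorem 1.1).** *Run full-batch AdamW on a $C^1$ function $F$, with weight decay $1/M$, with $\beta_1\le\beta_2<1$, and with no stabilizing constant in the denominator. Let the step sizes be nonincreasing with infinite sum. If the iterates converge to $z$, then $\|z\|_\infty\le M$ and $-\langle z,\nabla F(z)\rangle=M\|\nabla F(z)\|_1$.*

## B Preliminary lemmas

For $\mathcal B_n$, the derivative formulas in the next lemma are Lemma 4.2 of Li, Sha and Yang (2026).

**Lemma B.1 (The chart).** *Let $x=\Phi(W)$.*

(a) *The differential of $\log\Phi$ at $W$ is $R_x$. Thus $\log\Phi$ is $\chi$-Lipschitz.*

(b) *We have $g=x\odot s$ with $s=R_x\nabla_xf$. For $y\in\mathcal P$,*
$$\langle\nabla_xf,x-y\rangle=-\langle s,y\rangle=\sum_jg_j(1-y_j/x_j). \tag{4}$$

(c) *On $\mathbb R^D\times\Theta$, $\nabla F$ and $\nabla^2F$ are bounded, and $\nabla^2F$ has a modulus of continuity $\omega$.*

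**Proof.**

⟨1⟩1. Part (a) holds.

*Proof:* The map $x\mapsto\Pi\log x$ inverts $\Phi|_{\mathcal T}$, and its differential is positive definite on $\mathcal T$. Thus $\Phi=\Phi\circ\Pi$ is smooth. The derivative $\xi$ of $\log\Phi$ in a direction $V$ satisfies $\xi-V\in\mathcal T^\perp$ and $x\odot\xi\in\mathcal T$. Hence $\xi=R_xV$.

⟨1⟩2. Part (b) holds.

*Proof:* The weighted self-adjointness of $R_x$ gives $\langle\nabla_xf,x\odot R_xV\rangle=\langle x\odot R_x\nabla_xf,V\rangle$. For (4), use $x-y\in\mathcal T$ and $\langle s,x\rangle=\langle g,\mathbf 1\rangle=0$.

⟨1⟩3. Part (c) holds.

*Proof:* Fix $c$, put $r=R_xc$, and vary $\log x$ in a direction $\xi$. The derivative $r'$ satisfies $r'\in\mathcal T^\perp$ and $x\odot(\xi\odot r+r')\in\mathcal T$. Thus $r'=(R_x-I)(\xi\odot r)$. By induction, each derivative of $\Phi$ is a finite sum of products and compositions of $x$ and $R_x$, so it is bounded. The derivatives of $f$ up to order two are uniformly continuous on the compact set $\mathcal P\times\Theta$. Apply the chain rule. ∎

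The component of $W_k$ in $\mathcal T^\perp$ is constant and has no effect. Thus, when we study one trajectory, we take $W_k\in\mathcal T$. Then $W_k=\Pi\log x_k$.

**Lemma B.2 (Profiles).**

(a) *If $x_k\in\mathcal P$ are positive, $L_k\to\infty$, and $-\log x_k/L_k\to\lambda\in\mathbb R^D$, then $\lambda$ is a profile.*

(b) *Let $\lambda$ be a profile with values in $\{0\}\cup[1,\infty)$, and let $\bar x\in\mathcal P$ have support $\{\lambda=0\}$. There are $x^\tau\in\mathcal P$ such that, as $\tau\to\infty$,*
$$\log x^\tau=-\tau\lambda+O(1),\qquad x^\tau-\bar x=O(e^{-\tau}),\qquad\log\Phi(-\tau\Pi\lambda)=-\tau\lambda+O(1).$$

(c) *If a profile $\lambda$ has a maximum at $j$, then $(\Pi\lambda)_j\ge\mathfrak m(\mathcal P)\lambda_j$.*

**Proof.**

⟨1⟩1. Part (a) holds.

*Proof:* Write $x_k=\sum_yp_{k,y}\,y$ as a convex combination of the vertices. Pass to a subsequence with $-\log p_{k,y}/L_k\to\alpha_y\in[0,\infty]$. Then $\min_y\alpha_y=0$ and $\lambda_j=\min\{\alpha_y:y_j>0\}$. Thus $\{\lambda\le t\}$ is the support of the average of the vertices with $\alpha_y\le t$.

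⟨1⟩2. Part (b) holds.

*Proof:* For each value $t$ of $\lambda$, choose $y^t\in\mathcal P$ with support $\{\lambda\le t\}$, and take $y^0=\bar x$. The point $x^\tau:=\sum_te^{-\tau t}y^t/\sum_te^{-\tau t}$ satisfies the first two claims. The third follows from $x^\tau=\Phi(\Pi\log x^\tau)$ and Lemma B.1(a).

⟨1⟩3. Part (c) holds.

*Proof:* We have $\lambda=\int_0^{\lambda_j}\mathbf 1_{\{\lambda>t\}}\,dt$. For $t<\lambda_j$, the set $\{\lambda>t\}$ is a zero set that contains $j$. ∎

The next lemma makes a fixed step size behave like continuous time. For a number $F_*$, put $\phi_k:=F(z_k)-F_*$, $G_k:=\nabla F(z_k)$, and
$$d_k:=\frac{G_k+G_{k+1}}2,\qquad \bar z_k:=\frac{z_k+z_{k+1}}2,\qquad e_k:=\phi_k-\frac\eta4\|G_k\|^2 .$$
Where they are defined, put
$$L_k:=\log\frac1{e_k},\qquad h_k:=\frac{\eta\|d_k\|^2}{e_k},\qquad v_k:=\frac{e_kd_k}{\|d_k\|^2}.$$
Then $\bar z_{k+1}=\bar z_k-\eta d_k=\bar z_k-h_kv_k$.

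**Lemma B.3 (Midpoint energy).**

(a) *$\|G_{k+1}\|\le2\|G_k\|$ and $\frac12\|G_k\|\le\|d_k\|\le\frac32\|G_k\|$.*

(b) *$\frac\eta2\|G_k\|^2\le\phi_k-\phi_{k+1}\le\frac{3\eta}2\|G_k\|^2$. Thus $\phi_k$ and $\phi_{k+1}$ equal $e_k+O(\eta\|d_k\|^2)$. If $\phi_{k+1}>0$, then $\phi_k/2\le e_k\le\phi_k$ and $h_k\le9$.*

(c) *If $\phi_{k+2}>0$, then $L_{k+1}-L_k\ge(1-\varepsilon_k)h_k$, where $\varepsilon_k:=\omega(\|G_k\|/\Lambda)/\Lambda$.*

**Proof.**

⟨1⟩1. Parts (a) and (b) hold.

*Proof:* We have $\|G_{k+1}-G_k\|\le\eta\Lambda\|G_k\|\le\|G_k\|$. Taylor's formula gives $|\phi_k-\phi_{k+1}-\eta\|G_k\|^2|\le\frac\eta2\|G_k\|^2$. If $\phi_{k+1}>0$, then $\eta\|G_k\|^2\le2\phi_k$, which gives the last claims.

⟨1⟩2. $e_k-e_{k+1}\ge(1-\varepsilon_k)\eta\|d_k\|^2$.

*Proof:* Let $q(t):=F(z_k-t\eta G_k)$. Then
$$q(1)-q(0)-\tfrac12\big(q'(0)+q'(1)\big)=\int_0^1(\tfrac12-t)\big(q''(t)-q''(0)\big)\,dt .$$
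Thus $\phi_k-\phi_{k+1}$ differs from $\eta\langle G_k,d_k\rangle$ by at most $\frac14\eta^2\|G_k\|^2\omega(\eta\|G_k\|)\le\varepsilon_k\eta\|d_k\|^2$. Now use the identity
$$\langle G_k,d_k\rangle=\|d_k\|^2+\tfrac14\big(\|G_k\|^2-\|G_{k+1}\|^2\big).$$

⟨1⟩3. Q.E.D.

*Proof:* Part (c) follows from ⟨1⟩2 and $\log(e_k/e_{k+1})\ge1-e_{k+1}/e_k$. ∎

## C Proofs

### C.1 The margins

**Proof of Proposition 3.2.**

⟨1⟩1. Let $N$ be a set of cells of a $q\times n$ matrix with $(1,1)\in N$. Let $a$, $b$, and $c$ count its other cells in row 1, in column 1, and in neither. Then
$$qn\,(\Pi\mathbf 1_N)_{11}=(q-1)(n-1)-(q-1)a-(n-1)b+c .$$

*Proof:* Expand $\Pi X=(I-J_q/q)X(I-J_n/n)$.

⟨1⟩2. For a zero set of $\mathcal B_n$, this number is at least $3-(n-3)^2$.

*Proof:* No row or column vanishes, so $a,b\le n-2$. If $a=n-2$, then row 1 has an entry equal to one. The other $n-1$ entries of its column vanish and count toward $c$. Likewise, $b=n-2$ forces $n-1$ such zeros in one row. There are three cases.

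- If $a,b\le n-3$, the number is at least $(n-1)^2-2(n-1)(n-3)=4-(n-3)^2$.
- If exactly one of $a,b$ is $n-2$, it is at least $(n-1)^2-(n-1)(2n-5)+(n-1)=4-(n-3)^2$.
- If $a=b=n-2$, then $c\ge2n-3$. The number is at least $(n-1)^2-2(n-1)(n-2)+2n-3=3-(n-3)^2$.

⟨1⟩3. Parts (a) and (b) hold.

*Proof:* By symmetry, ⟨1⟩2 applies to every cell. Equality holds for the cell $(1,2)$ of $I_2\oplus J_{n-2}/(n-2)$, or of $I_2$ if $n=2$. On the simplex, $(\Pi\mathbf 1_N)_j=1-|N|/D$ for $j\in N$. For a product, $\Pi$ is block diagonal and zero sets are chosen factor by factor.

⟨1⟩4. Part (c) holds.

*Proof:* Take row sums $1/q$ and column sums $1/n$, and let $l:=\lfloor n/q\rfloor+1$. Spread row 1 evenly over the columns $2,\dots,l+1$, and put all of column 1 in row 2. The remaining marginals are positive, so we can fill the remaining minor with positive entries. Then $a=n-1-l$, $b=q-2$, and $c=0$. The number in ⟨1⟩1, divided by $q-1$, is
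$$l-(n-1)\frac{q-2}{q-1}\le\frac n3+1-\frac{n-1}2<0. \qquad\blacksquare$$

### C.2 Convergence

**Proof of Lemma 4.2.**

⟨1⟩1. If a claim fails, then it fails at all points of a definable $C^1$ curve $z(L)$, $L>L_0$, with $\phi(z(L))=e^{-L}$. On this curve, $\phi=-\langle\nabla F,z'\rangle$.

*Proof:* The maps $\Phi$, $F$, and $\nabla F$ are definable. Thus the values of $L$ at which there is a counterexample form a definable set that is unbounded above. Apply Theorem A.2, and differentiate $\phi(z(L))=e^{-L}$. In particular, $\nabla F\neq0$ on the curve.

⟨1⟩2. Part (b) holds.

*Proof:* On a curve of counterexamples, $z/L$ is bounded. Thus $z/L$ and $z'$ have the same finite limit. Then
$$\langle\nabla F,z\rangle+L\phi=L\langle\nabla F,z/L-z'\rangle=o(L\|\nabla F\|),$$
which is a contradiction.

⟨1⟩3. Part (a) holds.

*Proof:* On a curve of counterexamples, put $\ell:=-\log x\ge0$ and $\lambda_j:=\lim\ell_j'\in[0,\infty]$. We have $\theta'\to0$, $\ell'+W'\in\mathcal T^\perp$, and $g\in\mathcal T$. Hence
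$$\phi=\langle g,\ell'\rangle+o(\|\nabla F\|).$$
If $\lambda_j>1$, then $q:=x_j/\phi=e^{L-\ell_j}$ tends to zero, and so does $q'$. Thus $g_j(\ell'_j-1)=-s_j\phi q'=o(\phi)$. It follows that
$$(1+o(1))\,\phi=\sum_jg_j\min(\lambda_j,1)+o(\|\nabla F\|).$$
Because $\sum_jg_j=0$, we may subtract $\frac12$ from each coefficient. The sum is therefore at most $\frac{\sqrt D}2\|g\|$, which is a contradiction. ∎

**Proof of Proposition 4.3.** Use Lemma B.3 with $F_*=\lim F(z_k)$. Then $\varepsilon_k\to0$, $L_k=\log(1/\phi_k)+O(1)\to\infty$, and $\bar z_k-z_k\to0$. Also $G_k\neq0$, since otherwise the iteration stops and $\phi_k=0$. Put $r_k:=\|\bar z_k\|$.

⟨1⟩1. $\|v_k\|=O(1)$, and $r_k/L_k$ eventually lies between two positive constants.

*Proof:* By Lemma 4.2(a), $\|v_k\|\le2\phi_k/\|G_k\|=O(1)$. By Lemma B.3(c), $\|\bar z_{k+1}-\bar z_k\|=O(L_{k+1}-L_k)$ for large $k$. Summation gives $r_k=O(L_k)$. Conversely, the hypothesis gives $\|\log x_k\|\ge L_k/2-O(1)$, and $\log\Phi$ is Lipschitz.

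⟨1⟩2. Let $\gamma_k$ be the cosine of the angle between $d_k$ and $-\bar z_k$. Then $\gamma_k=L_k\|v_k\|/r_k+o(1)$.

*Proof:* By ⟨1⟩1 and $r_{k+1}-r_k\to0$, we have $L_{k+1}=O(L_k)$. Apply Lemma 4.2(b) at $z_k$ and at $z_{k+1}$:
$$-\langle d_k,\bar z_k\rangle=\frac12\sum_{i=k}^{k+1}\phi_i\log\frac1{\phi_i}+o(L_k\|d_k\|).$$
Between $e_k$ and either $\phi_i$, the derivative of $t\log(1/t)$ is $O(L_k)$. By Lemma B.3(b), the right side is therefore $L_ke_k+o(L_k\|d_k\|)$. Divide by $r_k\|d_k\|$.

⟨1⟩3. $\limsup\gamma_k=1$.

*Proof:* We have $r_{k+1}^2=r_k^2+2h_k\|v_k\|r_k\gamma_k+h_k^2\|v_k\|^2$ and $h_k\le9$. By ⟨1⟩2 and Lemma B.3(c),
$$\log\frac{r_{k+1}}{r_k}\le\frac{h_k}{L_k}\big(\gamma_k^2+o(1)\big),\qquad \log\frac{L_{k+1}}{L_k}\ge\frac{h_k}{L_k}\big(1-o(1)\big).$$
If $\limsup\gamma_k^2<\beta<1$, then summation gives $r_k=O(L_k^\beta)$. This contradicts ⟨1⟩1. Finally, $\liminf\gamma_k\ge0$ by ⟨1⟩2.

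⟨1⟩4. The three displayed claims hold along a subsequence.

*Proof:* The vectors $-\log x_k/L_k$ are bounded, by ⟨1⟩1 and Lemma B.1(a). Choose a subsequence on which $\gamma_k\to1$ and these vectors converge to $\lambda$. By Lemma B.2(a), $\lambda$ is a profile. Since $\theta_k$ is bounded, $-\bar z_k/L_k\to(\Pi\lambda,0)$, and this limit is nonzero by ⟨1⟩1.

By ⟨1⟩2, the vectors $v_k$ and $-\bar z_k/L_k$ have asymptotically the same direction and length. Thus $d_k/e_k=v_k/\|v_k\|^2\to(u,0)$. In particular, $\|d_k\|=O(e_k)$. Lemma B.3 now gives $\phi_k/e_k\to1$ and the bound on the gradients.

⟨1⟩5. Q.E.D.

*Proof:* Along the subsequence, $x_{k,j}=\phi_k^{\lambda_j+o(1)}$ and $x_{k+1,j}/x_{k,j}\to1$. The last two claims follow from $g=x\odot s$, $s=O(1)$, and $g=O(\phi_k)$. ∎

**Proof of Theorem 3.1(a).**

⟨1⟩1. On any polytope $\mathcal P$, suppose that $\operatorname{gap}(x_k,\theta_k)\ge\delta>0$ for all large $k$. Then Proposition 4.3 applies, and some $j$ satisfies $\lambda_j\ge1$ and $u_j\le0$.

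*Proof:* By (4), there are $y_k\in\mathcal P$ with $\langle s_k,y_k\rangle\le-\delta$. Thus some entry of $s_k$ is at most $-\delta/D$, and $\|g_k\|\ge(\delta/D)\min_jx_{k,j}>0$. Since $\phi_k\ge\frac\eta2\|g_k\|^2$, both hypotheses of the proposition hold.

The differences $x_{k+1}-x_k$ and $\theta_{k+1}-\theta_k$ tend to zero. Hence (4) gives $\langle s_{k+1},y_k\rangle=\langle s_k,y_k\rangle+o(1)$. On a further subsequence, one fixed $j$ satisfies $s_{k,j}+s_{k+1,j}\le-\delta/D$. Thus $\lambda_j\ge1$. Also
$$g_{k,j}+g_{k+1,j}=x_{k,j}\big(s_{k,j}+s_{k+1,j}+o(1)\big)<0,$$
so $u_j\le0$.

⟨1⟩2. If $\mathfrak m(\mathcal P)>0$, then $\liminf\operatorname{gap}=0$.

*Proof:* Otherwise ⟨1⟩1 applies. Since $\lambda\neq0$, Lemma B.2(c) shows that $u$ is positive at each maximum of $\lambda$. But $u$ vanishes on $\{\lambda>1\}$, so $\max\lambda\le1$. Then the index $j$ of ⟨1⟩1 is a maximum, and $u_j>0$. This is a contradiction.

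⟨1⟩3. On any polytope, $\limsup\eta k\phi_k\le D/2$.

*Proof:* We may assume that all $\phi_k$ are positive. Lemmas B.3(b) and 4.2(a) give
$$\frac1{\phi_{k+1}}-\frac1{\phi_k}\ge\frac{\eta\|G_k\|^2}{2\phi_k^2}\ge\frac{2\eta}D-o(1).$$
Sum over $k$.

⟨1⟩4. Q.E.D.

*Proof:* For convex $f$, ⟨1⟩2 and monotonicity give $f(x_k)\to\min f$. Then ⟨1⟩3 is (1). ∎

### C.3 Traps

**Proof of Proposition 5.2.** Here $z=W$ and $F_*=f(\bar x)$. Constants $K$ depend only on $\mathcal P$, $\lambda^*$, $\bar x$, and the data named in the statement. In this proof, $o(\cdot)$ refers to $\rho_0\to0$, uniformly in $k$, $\eta$, and $W_0\in\mathcal U$. Put $\tau_0:=\log(1/\phi_0)>\log(1/\rho_0)$.

⟨1⟩1. $\|u^*\|^2=u^*(A)>0$, and $\mathcal U\ne\emptyset$.

*Proof:* We have $\langle u^*,x^\circ-\bar x\rangle=\langle\lambda^*,x^\circ\rangle>0$, so $u^*\ne0$. Also $\|u^*\|^2=\langle u^*,\lambda^*\rangle=u^*(A)$. In particular, $A\ne\emptyset$. For the points $x^\tau$ of Lemma B.2(b), condition (2) and the Lipschitz continuity of $f$ give $\log(1/\phi(x^\tau))=\tau+O(1)$. Their logits are $-\tau u^*+O(1)$, so they lie in $\mathcal U$ for large $\tau$.

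⟨1⟩2. Let $\kappa:=\min_Z\lambda^*$ and $\rho:=(\kappa-1)/(4\chi)$. Call $W$ *close* if $\|W+\tau u^*\|\le\rho\tau$ for some $\tau\ge\tau_0$. For small $\rho_0$, every close $W$ satisfies
$$\phi\ge\tfrac\mu2\big(x(A)+\|x-\bar x\|^2\big)>0,\qquad x(Z)=o(\phi). \tag{5}$$

*Proof:* By Lemmas B.1(a) and B.2(b), $\|\log x+\tau\lambda^*\|\le(\kappa-1)\tau/4+K$. Thus $x(Z)\le Ke^{-(\kappa-1)\tau/2}x(A)$. Apply (2).

⟨1⟩3. Suppose that $\|W_i+\tau u^*\|\le\rho\tau/2$ for some $\tau\ge\tau_0$. Then $W_{i+1}$ and $W_{i+2}$ are close, $d_i\ne0$, $\varepsilon_i=o(1)$, $\|v_i\|\le K$, and
$$\|v_i-u^*\|^2\le\|u^*\|^2-\langle v_i,u^*\rangle+o(1). \tag{6}$$

*Proof:* The gradient is bounded and $\tau$ is large. Thus $W_{i+1}$, $W_{i+2}$, and $W_i-G_i/\Lambda$ are close, and $\phi>0$ at these points. Taylor's formula at the last point gives $\|G_i\|^2\le2\Lambda\phi_i\le2\Lambda\rho_0$. Hence $\|G_i\|$ and $\varepsilon_i$ are $o(1)$.

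At $x=x_i$ and at $x=x_{i+1}$, (5) gives $\|x-\bar x\|=o(1)$. By convexity, (4), and $|g_j|\le Kx_j$,
$$\phi\le\sum_jg_j\Big(1-\frac{\bar x_j}{x_j}\Big)=g(A\cup Z)+o(\|g\|)=\langle g,u^*\rangle+o(\phi)+o(\|g\|).$$
The last step uses $\langle g,u^*\rangle=\langle g,\lambda^*\rangle$ and $x(Z)=o(\phi)$. Average the two inequalities and use Lemma B.3:
$$(1-o(1))\,e_i\le\langle d_i,u^*\rangle+o(\|d_i\|).$$
Since $e_i>0$, we get $d_i\ne0$ and $\|v_i\|=e_i/\|d_i\|\le K$. Multiplication by $e_i/\|d_i\|^2$ gives $\|v_i\|^2\le\langle v_i,u^*\rangle+o(1)$. This is (6).

⟨1⟩4. Let $\tau_k:=\tau_0+\sum_{i<k}h_i$. For small $\rho_0$, we have $\|W_k+\tau_ku^*\|\le\rho\tau_k/2$ for all $k$.

*Proof:* The case $k=0$ holds if $\rho_0\le\rho/2$. Assume the claim up to $k$, so that ⟨1⟩3 applies to all $i\le k$. Lemma B.3(c) and $L_0\ge\tau_0$ give $L_{k+1}\ge(1-o(1))\tau_{k+1}$.

By (5), the entries of $x_{k+1}$ in $A$ are at most $K\phi_{k+1}\le2Ke^{-L_{k+1}}$, and those in $B$ are bounded below. Since $u^*\ge0$ on $A$ and $u^*=0$ on $Z$,
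$$-\langle W_{k+1},u^*\rangle=-\langle\log x_{k+1},u^*\rangle\ge\|u^*\|^2L_{k+1}-K\ge\|u^*\|^2\tau_{k+1}-o(\tau_{k+1}).$$
We also have $\|\bar z_i-W_i\|\le K$ and $\|\bar z_0+\tau_0u^*\|=o(\tau_0)$. Therefore
$$\sum_{i\le k}h_i\langle v_i,u^*\rangle=\langle\bar z_0-\bar z_{k+1},u^*\rangle\ge\|u^*\|^2(\tau_{k+1}-\tau_0)-o(\tau_{k+1}).$$
By (6), $\sum_{i\le k}h_i\|v_i-u^*\|^2=o(\tau_{k+1})$. The Cauchy–Schwarz inequality gives
$$\|\bar z_{k+1}+\tau_{k+1}u^*\|\le o(\tau_0)+\Big(\tau_{k+1}\sum_{i\le k}h_i\|v_i-u^*\|^2\Big)^{1/2}=o(\tau_{k+1}).$$
The error is uniform in $k$, so one choice of $\rho_0$ closes the induction.

⟨1⟩5. Q.E.D.

*Proof:* By ⟨1⟩3 and ⟨1⟩4, $0<\phi_k\le2e_k\le2K\|d_k\|$, and $d_k\to0$ as $k\to\infty$. By (5), $x_k\to\bar x$. ∎

**Proof of Theorem 3.1(b).** Choose a zero set $N$ on which $\Pi\mathbf 1_N$ has a negative entry, and let $B$ be its complement.

⟨1⟩1. The problem $\min\{\|\Pi\lambda\|^2:\lambda=0\text{ on }B,\ \lambda\ge1\text{ on }N\}$ has a solution. Each solution that is a profile is frozen.

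*Proof:* The image of the feasible set under $\Pi$ is a closed polyhedron, so a solution exists. Variation of one coordinate shows that $\Pi\lambda\ge0$ on $N$, with equality where $\lambda>1$. In particular, $\lambda\ne\mathbf 1_N$, so some entry exceeds one.

⟨1⟩2. Some solution $\lambda^*$ is a profile.

*Proof:* Let $\lambda$ be a solution. The vectors $-\log\Phi(-\tau\lambda)/\tau$ are bounded as $\tau\to\infty$; let $\lambda^*$ be a limit point. It is a profile, and $\lambda^*-\lambda\in\mathcal T^\perp$. It remains to show that $\lambda^*$ is feasible.

The function $\langle\lambda^*-\lambda,\cdot\rangle$ is constant on $\mathcal P$. It is nonnegative at a point with support $B$, and nonpositive at a point with support $\{\lambda^*=0\}$. Thus it is zero, and $\lambda^*=0$ on $B$. Let $t:=\min_N\lambda^*$, and let $y\in\mathcal P$ have support $\{\lambda^*\le t\}$. Then
$$t\,y(N)=\langle\lambda^*,y\rangle=\langle\lambda,y\rangle\ge y(N)>0,$$
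so $t\ge1$.

⟨1⟩3. Let $\bar x\in\mathcal P$ have support $B$, and let $\sigma\in\mathcal T^\perp$. Let $c$ vanish on $B$, be positive on $A$, and satisfy $\langle c,x^\circ\rangle<0$. Then $Y:=\bar x-c+\sigma$ has the required property.

*Proof:* We have $f(x)-f(\bar x)=\langle c,x\rangle+\frac12\|x-\bar x\|^2$. Thus (2) holds, and Proposition 5.2 applies. The derivative of $f$ at $\bar x$ toward $x^\circ$ is negative, so $\bar x$ is not a minimizer.

⟨1⟩4. Q.E.D.

*Proof:* Such vectors $c$ exist because $Z\ne\emptyset$. The conditions of ⟨1⟩3 are open in $\{x\in x^\circ+\mathcal T:x_N=0\}\times\mathbb R^N\times\mathcal T^\perp$. The affine map $(\bar x,c,\sigma)\mapsto Y$ is onto, because $(\mathcal T\cap\mathbb R^B)^\perp=\mathcal T^\perp+\mathbb R^N$. Hence it is an open map. ∎

**Proof of Theorem 5.1.** Write $\kappa=\kappa_n=2m^2/(m^2+2m+2)$. Since $m\ge3$, we have $1<\kappa<2$.

⟨1⟩1. The vector $\lambda^*:=\mathbf 1_A+\kappa\mathbf 1_Z$ is a frozen profile.

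*Proof:* The set $B$ is the support of $\bar H$. The set $A\cup B$ is the support of the average of all transpositions other than $(1\,2)$. Thus $\lambda^*$ is a profile. Its first two rows and columns have sum $m+\kappa$, and the others have sum $2$. Hence
$$n^2u^*=\begin{cases}n^2\kappa-2n(m+\kappa)+4m+2\kappa=0&\text{on }Z,\\ n^2-n(m+\kappa+2)+4m+2\kappa=(4-\kappa)m>0&\text{on }A.\end{cases}$$

⟨1⟩2. Part (a) holds.

*Proof:* The matrix $S$ is the entrywise positive part of $S-\mathbf 1_A$, so it is the minimizer. The marginal constraints give $2-H_{11}-H_{22}=H(Z)+\frac12H(A)$. Thus
$$\langle\bar H-S,H-\bar H\rangle=-2H(Z)-\tfrac12H(A), \tag{7}$$
and
$$f(H)-f(\bar H)=\tfrac12H(A)-2H(Z)+\tfrac12\|H-\bar H\|^2 .$$
This equals $-2$ at $S$, and it satisfies (2). Apply Proposition 5.2.

⟨1⟩3. Let $a\in(0,1/n]$ be a lower bound for all entries of the matrices in $\Phi(\mathcal K)$. Define
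$$f_0(H):=H(A)+\frac12\sum_{i,j\ge3}\Big(H_{ij}-\frac1m\Big)^2+\Big(\frac23-H_{11}\Big)_+^3+M\sum_{(i,j)\in B}(a-H_{ij})_+^3,$$
where $Ma^3>\max_{\Phi(\mathcal K)}f_0$. Put $f_\varepsilon:=f_0+\frac\varepsilon2\|H-S\|^2$. Then Proposition 5.2 applies to all $f_\varepsilon$, $0\le\varepsilon\le1$, with one Hessian bound $\Lambda_0$ and one $\rho_0$.

*Proof:* The last sum vanishes on $\Phi(\mathcal K)$, so $M$ exists. The losses are convex, $C^2$, and piecewise polynomial, and $f_0(\bar H)=0$. By (7),
$$f_\varepsilon(H)-f_\varepsilon(\bar H)\ge\tfrac12H(A)+\tfrac12\sum_{i,j\ge3}\big(H_{ij}-\tfrac1m\big)^2-2H(Z).$$
Each entry outside the large block differs from that of $\bar H$ by at most $\min\{1,H(A)+H(Z)\}$. Thus (2) holds with one $\mu$. The other bounds are uniform because $f_\varepsilon$ is affine in $\varepsilon$.

We write $\mathcal U_\varepsilon$ for the basins. In ⟨1⟩4–⟨1⟩7 we run gradient descent on $f_0$, with step $1/\Lambda_0$, from some $W_0\in\mathcal K$.

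⟨1⟩4. We have $f_0(H_k)\to0$. Proposition 4.3 applies, with $\lambda=0$ on $B$ and $\lambda\ge1$ on $A$.

*Proof:* The loss does not increase. By the choice of $M$, the entries of $H_k$ in $B$ are bounded away from zero. Convexity and (4), with $y=\bar H$, give $f_0(H_k)=O(\|g_k\|)\to0$. Finally, $\phi_k=f_0(H_k)\ge H_k(A)>0$.

⟨1⟩5. $\sum_{j\in Z}u_j\lambda_j\ge0$.

*Proof:* Since $f_0(H_k)\to0$, we have $\nabla f_0(H_k)\to\mathbf 1_A$. Thus $s_k=R_{H_k}\mathbf 1_A+o(1)$. Because $R_H$ is a weighted orthogonal projection, $\langle H\odot R_H\mathbf 1_A,\mathbf 1_A\rangle\le H(A)$. Hence
$$g_k(A)\le(1+o(1))H_k(A)\le(1+o(1))\phi_k$$
along the whole sequence, and $u(A)\le1$. Now $\langle u,\lambda\rangle=1$. Also $u_j\lambda_j=u_j$ on $A$, because $u$ vanishes where $\lambda>1$. Thus $\sum_Zu_j\lambda_j=1-u(A)\ge0$.

⟨1⟩6. Let $\zeta:=\min\{\lambda_{12},\lambda_{21},1\}$. Then $u_j\lambda_j=\zeta u_j$ on $Z$, and $u(Z)\ge0$.

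*Proof:* By the marginal constraints, $H_{12}-H_{21}$ and $H_{11}-H_{22}$ are $O(\phi_k)$ at $H_k$. If $\zeta<1$, then $H_{12}/H_{21}\to1$ along the subsequence, so $\lambda_{12}=\lambda_{21}=\zeta$. If $\zeta=1$, we use that $u$ vanishes where $\lambda>1$. This proves the first claim. For $\zeta>0$, the second claim follows from ⟨1⟩5.

Let $\zeta=0$. On the leading $2\times2$ block, $\nabla f_0$ is nonpositive on the diagonal and zero off it. Elements of $\mathcal T^\perp$ have the form $(\alpha_i+\beta_j)_{ij}$. Thus $s_{12}+s_{21}\ge s_{11}+s_{22}$, that is,
$$\frac{g_{12}}{H_{12}}+\frac{g_{21}}{H_{21}}\ge\frac{g_{11}}{H_{11}}+\frac{g_{22}}{H_{22}}.$$
Since $\liminf H_{11}\ge2/3$, we may assume that $H_{12}/H_{11}\to t\le1/2$ along the subsequence. Multiply by $H_{12}/\phi_k$, average over the times $k$ and $k+1$, and use $g=O(\phi_k)$. In the limit, $u(Z)\ge t(u_{11}+u_{22})$.

The profile $\lambda$ vanishes on this block, and $u$ is a multiple of $\lambda$ plus an element of $\mathcal T^\perp$. Hence $u_{11}+u_{22}=u(Z)$, and so $(1-t)u(Z)\ge0$.

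⟨1⟩7. Some iterate lies in $\mathcal U_0$.

*Proof:* By ⟨1⟩4 and ⟨1⟩6,
$$\langle u,\lambda-\lambda^*\rangle=(\zeta-\kappa)\,u(Z)\le0,\qquad\langle u^*,\lambda-\lambda^*\rangle=\sum_{j\in A}u_j^*(\lambda_j-1)\ge0 .$$
Since $\Pi\lambda$ is a positive multiple of $u$,
$$\|\Pi\lambda-u^*\|^2=\langle\Pi\lambda-u^*,\lambda-\lambda^*\rangle\le0 .$$
Thus $\Pi W_k/\log(1/\phi_k)\to-u^*$ along the subsequence, while $\phi_k\to0$.

⟨1⟩8. Q.E.D.

*Proof:* The set $\{(W,\varepsilon):W\in\mathcal U_\varepsilon\}$ is relatively open, and each iterate is continuous in $(W_0,\varepsilon)$. By ⟨1⟩7 and compactness, there is $\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$, every trajectory of $f_\varepsilon$ from $\mathcal K$ enters $\mathcal U_\varepsilon$. It then converges to $\bar H$.

For $\varepsilon>0$ the loss is strongly convex. The minimizers of $f_0$ are $(1-t)\bar H+tS$ with $0\le t\le\frac13$; let $H'$ be the one with $t=\frac13$. Comparison with $H'$ shows that the minimizer $H^\varepsilon$ of $f_\varepsilon$ satisfies $f_0(H^\varepsilon)=O(\varepsilon)$ and $\|H^\varepsilon-S\|\le\|H'-S\|$. Thus $H^\varepsilon\to H'$, and $H^\varepsilon_{12}\ge\frac14$ for small $\varepsilon$. The loss $f_\varepsilon/(\eta\Lambda_0)$ has the same iterates under the step $\eta$. This proves (b). ∎

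### C.4 Every number of streams

**Proof of Theorem 6.1.** Suppose that $f(H_k)$ does not tend to the minimum. Then the gap stays away from zero, and step ⟨1⟩1 of the proof of Theorem 3.1(a) applies.

⟨1⟩1. There is a permutation matrix $P$ such that $\lambda=0$ on its support and $\lambda\ge1$ on its zero set $N$.

*Proof:* The sets $\{\lambda=0\}\subset\{\lambda<1\}$ are supports of doubly stochastic matrices. By the Birkhoff–von Neumann theorem, they are nonempty unions of permutations. If $P$ and $P'$ lie in the larger set, then $\langle C,P-P'\rangle=\langle s_k,P-P'\rangle\to0$ along the subsequence. Thus $P=P'$.

⟨1⟩2. $\lambda=\mathbf 1_N$.

*Proof:* We have $\Pi\mathbf 1_N=J_n/n-P$. Also $\langle\Pi\lambda,\lambda-\mathbf 1_N\rangle=0$, because $\Pi\lambda$ vanishes where $\lambda>1$. Thus
$$0\le\|\Pi(\lambda-\mathbf 1_N)\|^2=-\frac1n\sum_{j\in N}(\lambda_j-1),$$
and every term of the sum is nonnegative.

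⟨1⟩3. Q.E.D.

*Proof:* By ⟨1⟩2, $u$ is positive on $\{\lambda\ge1\}$, which is a contradiction. Thus $f(H_k)\to\min f$. The minimizer is unique, so $H_k$ converges to it. The rate is step ⟨1⟩3 of the proof of Theorem 3.1(a). ∎

**Proof of Theorem 6.2.** Let $K:=2n\|\nabla_Hf\|_\infty$, so that $\|s\|_\infty\le K$. Fix a cell $(i,j)$ with $s_{ij}<0$.

⟨1⟩1. $H_{ij}\ge e^{-2M}/n$.

*Proof:* By (3), $W_{ij}=M$. Diagonal scalings preserve cross-ratios, so for all $a,b$,
$$\frac{H_{ij}H_{ab}}{H_{ib}H_{aj}}=e^{W_{ij}+W_{ab}-W_{ib}-W_{aj}}\ge e^{-2M}.$$
Multiply by the denominator, and sum over $a$ and $b$.

⟨1⟩2. $|g_{ij}|\le n^2Ke^{-2M}H_{ij}^{1/n}$.

*Proof:* View the cells as edges between rows and columns, oriented by the sign of $g$. The matrix $g$ has zero marginals, so $|g|$ is a circulation. It is a sum of at most $n^2$ flows along simple cycles. Thus some cycle through $(i,j)$ carries at least $|g_{ij}|/n^2$.

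This cycle alternates between $l\le n$ positive cells and $l$ negative cells. On the positive cells, $H\ge|g_{ij}|/(n^2K)$. The scalings cancel around the cycle, so (3) gives
$$\Big(\frac{|g_{ij}|}{n^2K}\Big)^l\le\prod_{\text{positive}}H=e^{-2Ml}\prod_{\text{negative}}H\le e^{-2Ml}H_{ij}.$$
Take the $l$-th root, and use $H_{ij}^{1/l}\le H_{ij}^{1/n}$.

⟨1⟩3. Q.E.D.

*Proof:* By ⟨1⟩1 and ⟨1⟩2,
$$|s_{ij}|\le n^2Ke^{-2M}\big(ne^{2M}\big)^{1-1/n}\le n^3Ke^{-2M/n}.$$
The entries of a doubly stochastic matrix sum to $n$. Thus (4) bounds the gap by $n^4Ke^{-2M/n}$. ∎

## D Discussion

### D.1 Limits

The results concern exact projections, full gradients, and logits that are free parameters. In mHC, the Sinkhorn loop is truncated and the logits have an input-dependent term. Our theorems cover neither feature, and we report no experiments.

The rate (1) is asymptotic, and we do not bound the initial plateaus. For nonconvex losses we obtain one KKT accumulation point, not convergence of the iterates. In Theorem 5.1(b), the error in $H$ is at least $1/4$, but the loss can be badly conditioned and the error in its value can be small. The bound of Theorem 6.2 is informative only if $M$ is large compared with $n\log n$.

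### D.2 Open problems

1. *Margin zero.* Theorem 3.1 does not decide this case. It does not occur for Birkhoff polytopes.
2. *Losses that are not tame.* Does Theorem 4.1 hold for every smooth convex loss?
3. *Finite time.* How long can the plateaus of a generic assignment problem last, as a function of $n$ and the costs?
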